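\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A_{\mathcal X}}
\newcommand{\K}{K_{\mathcal X}}
\newcommand{\Nf}{N_{\mathrm{fail}}}
\newcommand{\OO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\bw}{\mathbf w}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\newcommand{\bd}{\mathbf d}

\title{\Large\bf Optimal Output-Sensitive Benders Verification\\
of Neural Networks via Repair Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many infeasible candidates a hybrid Benders verifier must process. For a network with $L$ layers, $P$ activation spins and $\K$ reachable activation patterns, Li et al.\ (2026) bounded this number by $\OO(\K LP^{\rho+1})$, where the conflict rank $\rho$ can be as large as the input dimension $n_0$. We introduce \emph{repair cuts}, which lower the bound to $\K$. The new bound holds for every input dimension, depth, piecewise activation, spin encoding and master solver. Each cut is one linear inequality with integer coefficients of magnitude at most $P$, computed with $\OO(P)$ linear programs. No family of linear feasibility cuts does better: some networks need exactly $\K$ cuts, and some ReLU networks with one input and width four need more than $\K/3$. Cuts of any fixed polynomial degree with their own slack spins, including QUBO penalties, can save only a polylogarithmic factor in the worst case. We also sharpen the analysis of the original Helly cuts to $P\K$, which is optimal for clauses up to a constant. For ReLU networks of fixed depth and input dimension, the total iteration count falls from $\OO(P^{(L+1)n_0+1})$ to the tight $\OO(P^{Ln_0})$.
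\end{abstract}

\section{Introduction}

A small change to the input of a neural network can change its prediction~\cite{szegedy}. Robustness verification asks for a proof that this does not happen on a given input region. For ReLU networks the problem is NP-hard~\cite{katz}, and exact verifiers search, in one way or another, over the activation patterns of the neurons.

Ising machines are built for search over binary variables, but continuous variables are expensive to encode on them. Benders decomposition offers a division of labor. A master problem on the Ising machine proposes an activation pattern, and a classical solver answers with a cut~\cite{franco22}. Each round costs a hardware call and each cut costs slack spins~\cite{franco23}, so the number of rounds is the main resource. The difficulty is that most binary strings are typically not the pattern of any input, and the master does not know which ones are.

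Li et al.~\cite{li} gave an output-sensitive bound on the number $\Nf$ of such infeasible proposals. Using Helly's theorem to shorten each conflict, they proved
\begin{equation}\label{eq:old}
\Nf=\OO\big(\K\,L\,P^{\rho+1}\big)
\end{equation}
for constant conflict rank $\rho\le n_0$~\cite[Theorem~2]{li}. They deduced a total of $\OO(P^{(L+1)n_0+1})$ iterations for fixed depth and input dimension. We know of no later improvement. In a generic first layer $\rho$ is the smaller of the width and the input dimension, so~\eqref{eq:old} says little about high-dimensional inputs. It also leaves open how much of the multiplier $LP^{\rho+1}$ is needed. We show that none of it is. The paper makes three contributions.

\begin{itemize}
\item \textbf{A Dimension-Free Iteration Bound.} We repair each infeasible candidate to a reachable pattern. A single linear inequality then excludes all infeasible strings with the same repair, which gives $\Nf\le\K$ (Theorem~\ref{thm:main}). If the repaired pattern is also checked, the \emph{total} number of iterations is at most $\K$, and termination can be certified without trusting the master.

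\item \textbf{Sharp Bounds for Contextual Helly Cuts.} The cuts of~\cite{li} are better than~\eqref{eq:old} suggests. Every rule that returns inclusion-minimal conflicts has $\Nf\le P\K$. With a random deletion order, the expected total for fixed $L$ and $n_0\ge2$ is $\OO(P^{Ln_0})$ (Theorem~\ref{thm:helly}).

\item \textbf{Matching Lower Bounds.} Whatever the master and the cut selection rule, clauses can require $\Omega(P\K)$ failures and linear cuts can require $\K$. Cuts of any fixed degree with slack spins can require $\K/\mathrm{polylog}\,\K$ (Theorem~\ref{thm:lower}).
\end{itemize}

The repair step adapts two known ideas: prefix-by-prefix enumeration of regions~\cite{rada,bak}, and blocking a solution by its decision literals~\cite{yu}. Excluding one dead prefix at a time, as the first idea suggests, gives $P\K$ cuts. Theorem~\ref{thm:lower} shows that removing the last factor $P$ takes feasibility cuts that are not clauses. Table~\ref{tab:summary} collects the bounds, and Appendix~\ref{app:related} discusses related work.

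\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
\textbf{Feasibility Cuts} & \textbf{Upper Bound on $\Nf$} & \textbf{Lower Bound} & \textbf{Total (ReLU, Fixed $L,n_0$)}\\
\midrule
Helly, as analyzed in~\cite{li} & $\OO(\K LP^{\rho+1})$ & -- & $\OO(P^{(L+1)n_0+1})$\\
Helly, minimal conflicts & $P\K$ & $\Omega(P\K)$ & $\OO(P^{Ln_0})$ expected, $n_0\ge2$\\
Linear (repair cuts) & $\K$ & $\K$ & $\OO(P^{Ln_0})$\\
Fixed degree, with slack spins & $\K$ & $\K/\mathrm{polylog}\,\K$ & $\OO(P^{Ln_0})$\\
\bottomrule
\end{tabular}
\caption{Worst-case iteration bounds. The last three rows are proved in this paper.}
\label{tab:summary}
\end{table}

\section{Robustness Verification Formulation}

Throughout, $\X\subseteq\R^{n_0}$ is a non-empty convex input set. A network is \emph{robust} if the logit of the true class strictly exceeds all other logits everywhere on $\X$.

\subsection{Piecewise Networks and Reachable Patterns}

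\begin{definition}[Piecewise Network and Spin Encoding]
A piecewise network has $L$ hidden layers of widths $n_1,\dots,n_L$ and an affine output layer. The activation of each hidden neuron is affine on each of two or more consecutive intervals, its \emph{pieces}, which cover $\R$. The pieces of a neuron carry distinct binary codewords of a common length. Concatenating the codeword positions of all neurons, layer by layer, gives a spin vector $\bw\in\{0,1\}^P$.
\end{definition}

This covers piecewise-linear and piecewise-constant activations under one-hot or logarithmic codes. A ReLU has one spin, equal to $1$ on its active piece.

\paragraph{Breakpoint Conventions.}
Under the \emph{closed} convention of~\cite{li}, either adjacent piece may be selected at a breakpoint. Under the \emph{half-open} convention, a breakpoint belongs to the piece on its right. Both describe a continuous network exactly. For a discontinuous activation, the convention fixes the values allowed at a jump. Our statements hold under both conventions unless one is named.

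\begin{definition}[Reachable Patterns and Live Prefixes]
Let $R_\bw$ be the set of $\bx\in\X$ such that, when the network is run with the affine maps selected by $\bw$, every pre-activation lies in its selected piece. Put $R_\bw=\varnothing$ if $\bw$ contains a block that is not a codeword. Define
\[
\A\triangleq\{\bw:R_\bw\ne\varnothing\},\qquad \K\triangleq|\A|.
\]
A binary string is \emph{live} if it is a prefix of a member of $\A$. The live prefixes that end with layer $l$ form the set $\mathcal P_l$, and $\mathcal P_0$ contains only the empty string.
\end{definition}

For a prefix $p$ made of whole codewords, define $R_p$ in the same way. By induction over the neurons, $R_p$ is convex and the next pre-activation is affine on it. Any $\bx\in R_p$ can be propagated through the remaining neurons, so $p$ is live exactly when $R_p\ne\varnothing$. Clearly $|\mathcal P_l|\le\K$.

\subsection{The Hybrid Benders Loop}

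A \emph{feasibility cut} is a constraint on $\bw$ that every member of $\A$ satisfies. The \emph{standard loop}~\cite[Algorithm~2]{li} keeps a pool of cuts. In each iteration the master returns an arbitrary $\bw$ satisfying the pool.
\begin{enumerate}
\item If $\bw\notin\A$, the iteration is a \emph{failure}, and a feasibility cut violated by $\bw$ is added.
\item If $\bw\in\A$, robustness is checked on $R_\bw$, where the logits are affine. Either a counterexample is returned, or a no-good cut excluding $\bw$ alone is added.
\end{enumerate}
The network is declared robust when no string satisfies the pool. We write $\Nf$ for the number of failures and $T$ for the number of candidates processed, so $T\le\K+\Nf$. Our upper bounds hold against an adversarial master, and our lower bounds hold for the most helpful one.

\section{Cut Generation and Iteration Complexity}

\subsection{Dimension-Free Complexity via Repair Cuts}

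\paragraph{Repairing a Candidate.}
Every live string shorter than $P$ has a live one-bit extension. We can therefore follow any candidate from left to right and overrule it only when necessary.

\begin{definition}[Repair Map and Free Positions]
For $\bw\in\{0,1\}^P$, define $\ba=\varphi(\bw)\in\A$ successively for $i=1,\dots,P$ by
\[
a_i=\begin{cases}w_i&\text{if }(\ba_{<i},w_i)\text{ is live},\\ 1-w_i&\text{otherwise.}\end{cases}
\]
Position $i$ is \emph{free} in $\ba\in\A$ if both $(\ba_{<i},0)$ and $(\ba_{<i},1)$ are live, and \emph{forced} otherwise. Let $F(\ba)$ be the set of free positions, and let
\[
Q_\ba\triangleq\{\bw\in\{0,1\}^P: w_i=a_i\text{ for all }i\in F(\ba)\}.
\]
\end{definition}

\begin{lemma}[Subcube Partition]\label{lem:partition}
For every $\ba\in\A$ we have $\varphi^{-1}(\ba)=Q_\ba$. Hence the $\K$ subcubes $Q_\ba$ partition $\{0,1\}^P$, and $Q_\ba\cap\A=\{\ba\}$.
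\end{lemma}

\begin{proof}
Suppose the repair of $\bw$ has so far produced $\ba_{<i}$. If $i$ is forced in $\ba$, the next bit is $a_i$ whatever $w_i$ is. If $i$ is free, the next bit is $w_i$. By induction, $\varphi(\bw)=\ba$ if and only if $\bw$ agrees with $\ba$ on $F(\ba)$. The last claim holds because $\varphi$ fixes every member of $\A$.
\end{proof}

\begin{lemma}[Cost of a Repair]\label{lem:cost}
If $\X$ is a polytope given by linear inequalities, then $\varphi(\bw)$ and its free positions can be computed with at most $4P$ linear programs in at most $n_0+1$ variables.
\end{lemma}

The proof is in Appendix~\ref{app:cost}. For other convex sets, convex programs replace the linear programs, and the iteration bounds are unchanged.

\paragraph{One Inequality per Subcube.}
We want to exclude all of $Q_\ba$ except $\ba$, without excluding any reachable pattern. Let $\delta_i(\bw)=w_i$ if $a_i=0$ and $\delta_i(\bw)=1-w_i$ if $a_i=1$, so that $\delta_i$ indicates disagreement with $\ba$. Let $\mu_i$ be the number of forced positions of $\ba$ after position $i$. The \emph{repair cut} of $\ba$ is
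\begin{equation}\label{eq:repair}
\sum_{i\notin F(\ba)}\delta_i(\bw)\;\le\;\sum_{i\in F(\ba)}\mu_i\,\delta_i(\bw).
\end{equation}

\begin{lemma}[Validity and Strength of Repair Cuts]\label{lem:valid}
Every member of $\A$ satisfies~\eqref{eq:repair}, and every member of $Q_\ba\setminus\{\ba\}$ violates it.
\end{lemma}

\begin{proof}
At $\bw=\ba$ both sides vanish. Let $\bw\in\A\setminus\{\ba\}$, and let $i$ be the first position where $\bw$ and $\ba$ differ. Both extensions of $\ba_{<i}$ are live, so $i$ is free and the right side is at least $\mu_i$. Only forced positions after $i$ contribute to the left side, which is therefore at most $\mu_i$. If instead $\bw\in Q_\ba\setminus\{\ba\}$, the right side is $0$ and the left side is at least $1$.
\end{proof}

Once robustness has been checked on $R_\ba$, the pattern $\ba$ need not be kept either. Algorithm~\ref{alg:repair} does this check immediately and removes the whole subcube.

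\begin{algorithm}[h]
\caption{Benders Verification with Immediate Checking}
\label{alg:repair}
\begin{algorithmic}[1]
\State Start with an empty pool and set $V\gets0$.
\While{$V<1$}
\State Obtain any $\bw$ satisfying the pool. Compute $\ba\gets\varphi(\bw)$ and $F(\ba)$.
\State If $R_\ba$ contains a counterexample, \Return it.
\State Add the cut $\sum_{i\in F(\ba)}\delta_i\ge1$ and set $V\gets V+2^{-|F(\ba)|}$.
\EndWhile
\State \Return \textsc{Robust}.
\end{algorithmic}
\end{algorithm}

\paragraph{Main Complexity Bound.}

\begin{theorem}[Dimension-Free Benders Iteration Bound]\label{thm:main}
For every piecewise network, spin encoding and master, the following hold.
\begin{enumerate}
\item[(i)] If the standard loop answers each infeasible candidate $\bw$ with the repair cut of $\varphi(\bw)$, then it is sound and complete, and
\begin{equation}\label{eq:main}
\Nf\le\K,\qquad T\le2\K.
\end{equation}
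\item[(ii)] Algorithm~\ref{alg:repair} is sound and complete, and it processes at most $\K$ candidates in total.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:valid}, a reachable pattern is excluded only after its region has been checked. These regions cover $\X$, so the verdict is correct. Charge each failure $\bw$ to $\ba=\varphi(\bw)$. By Lemma~\ref{lem:partition}, the infeasible strings with repair $\ba$ are exactly those in $Q_\ba\setminus\{\ba\}$. By Lemma~\ref{lem:valid}, the new cut excludes all of them. Thus no member of $\A$ is charged twice.

(ii) The cut in line~5 excludes exactly $Q_\ba$, so different iterations produce different patterns $\ba$. The subcubes are disjoint, so $V$ is the excluded fraction of $\{0,1\}^P$. Hence a candidate exists while $V<1$, and $V=1$ exactly when all of $\A$ has been checked.
\end{proof}

\begin{remark}[Spin and LP Cost]
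A repair cut depends on the current candidate and not on the history of the run. Its slack is an integer between $0$ and $|F(\ba)|(P-|F(\ba)|)\le P^2/4$. It therefore becomes a quadratic penalty with $\OO(\log P)$ slack spins, the same order as for a no-good cut. Its $\OO(P)$ linear programs match the $L+P$ used for one Helly cut in~\cite{li}, so the saving in iterations is also a saving in linear programs. Cut generation uses $\OO(P\K)$ of them overall, the same order as sequential region enumeration~\cite{rada,bak}, while leaving the search order to the master.
\end{remark}

\begin{remark}[Termination with a Heuristic Master]
The standard loop must eventually certify that the master problem is infeasible, which a heuristic Ising solver cannot do. Algorithm~\ref{alg:repair} replaces this by the test $V=1$. The same volume count shows whether a given prefix has an extension that is not yet excluded. If the hardware finds no candidate, one can therefore be built bit by bit in time polynomial in the size of the pool.
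\end{remark}

\paragraph{Unconditional Bounds for Fixed Input Dimension.}
Under the closed convention, a layer of $P$ bias-free ReLUs with $\mathbf 0\in\X$ has $\K=2^P$. Any bound polynomial in $P$, including that of~\cite[Corollary~2]{li}, thus needs either non-degeneracy or tie-breaking. The half-open convention provides the latter. Write $\Phi_d(q)\triangleq\sum_{i=0}^d\binom qi$.

\begin{corollary}[Iteration Complexity for Fixed Input Dimension]\label{cor:fixed}
Use the half-open convention, and let $q_l$ be the total number of breakpoints in layer $l$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:repair} has $T\le\prod_{l=1}^L\Phi_{n_0}(q_l)$. For ReLU networks with fixed $L$ and $n_0$ this is $\OO(P^{Ln_0})$, and this order is attained.
\item[(ii)] If the first hidden layer is piecewise constant, then $T\le\Phi_{n_0}(q_1)$ at every depth.
\end{enumerate}
The standard loop with repair cuts satisfies the same bounds up to a factor of two.
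\end{corollary}

The proof is in Appendix~\ref{app:fixed}. For one hidden ReLU layer, part~(i) gives $\OO(P^{n_0})$ in place of $\OO(P^{2n_0+1})$. Part~(ii) applies to the step-envelope model of~\cite{li}, whose lower and upper envelopes together form a piecewise-constant network.

\subsection{Sharp Complexity of Contextual Helly Cuts}

In this subsection each neuron has two pieces and one spin, and we shift its breakpoint to $0$. Fix a \emph{context} $p\in\mathcal P_{l-1}$. Each literal $w_j=s_j$ of layer $l$ is then an affine sign condition on the input. A \emph{conflict} is a set of literals on distinct neurons of layer $l$ that no point of $R_p$ satisfies simultaneously. The \emph{conflict rank} $\rho\le n_0$ is the maximum, over all contexts, of the rank of the linear parts of these pre-activations on the affine hull of $R_p$.

Given an infeasible candidate, the method of~\cite{li} finds the first layer $l$ at which its prefix is not live, takes the preceding context $p$, and selects a conflict among the candidate's literals in layer $l$. The \emph{contextual Helly cut} excludes the strings that begin with $p$ and contain this conflict. The conflict is found by the \emph{deletion filter}~\cite{chinneck}, which scans the literals and drops each one whose removal leaves a conflict. Its output is inclusion-minimal.

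\paragraph{Counting Minimal Conflicts.}
Bound~\eqref{eq:old} counts all short sets of literals. Far fewer sets can be minimal conflicts.

\begin{lemma}[Minimal Conflicts versus Feasible Sign Vectors]\label{lem:conflicts}
Let $R$ be a non-empty convex set and let $z_1,\dots,z_q$ be affine functions, with literals $z_j\le0$ and $z_j\ge0$. Let $\mathcal B\subseteq\{0,1\}^q$ be the set of sign vectors satisfiable in $R$. Then there are at most $q|\mathcal B|$ inclusion-minimal conflicts.
\end{lemma}

\begin{theorem}[Iteration Bounds for Minimal Helly Cuts]\label{thm:helly}
Run the standard loop with contextual Helly cuts.
\begin{enumerate}
\item[(i)] Under the closed convention, if every selected conflict is inclusion-minimal, then
\[
\Nf\le\sum_{l=1}^Ln_l|\mathcal P_l|\le P\K.
\]
\item[(ii)] Under the half-open convention, let the deletion filter scan each layer in a uniformly random order drawn once at the start. Then, with $d=\max\{\rho,2\}$,
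\[
\mathbb E\,\Nf=\OO_d\Big(\sum_{l=1}^L|\mathcal P_{l-1}|\,n_l^{\,d}\Big),
\]
even if the master knows the order. For fixed $L$ and $n_0\ge2$, this gives $\mathbb E\,T=\OO(P^{Ln_0})$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:helly}. Part~(i) applies to the algorithm of~\cite{li} as it stands. For $\rho\ge2$, part~(ii) also improves the finest form of their theorem, which allows $\OO(n_l^{\rho+1})$ cuts per context and would give a total of $\OO(P^{Ln_0+1})$.

\begin{remark}[Size Alone Is Not Enough]
If conflicts are only required to have at most $\rho+1$ literals, the factor $P^{\rho+1}$ cannot be removed. Take one layer of $P$ ReLUs that are strictly inactive on $\X$, so $\K=1$. The master can propose each string of Hamming weight $\rho+1$ in turn, and receive its set of ones as the conflict.
\end{remark}

\section{Lower Bounds for Ising-Compatible Cuts}\label{sec:lower}

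On a robust network, the standard loop stops only when every string outside $\A$ violates a feasibility cut in the pool. Hence $\Nf$ is at least the number of cuts needed to describe $\A$. Since Ising hardware is not limited to linear cuts, we also consider a larger class.

\begin{definition}[Cuts of Higher Degree]
A cut of \emph{degree $D$ with $h$ slack spins} accepts $\bw$ if $f(\bw,\mathbf v)\le0$ for some $\mathbf v\in\{0,1\}^h$, where $f$ is a real polynomial of degree at most $D$. Each cut has its own slack spins.
\end{definition}

Every QUBO penalty with its own slack spins has this form with $D=2$. No bound is placed on the coefficients or on the time spent finding them.

\paragraph{Hiding a Function in the Last Spin.}
We construct networks in which one spin is a complicated function of the others, while the intermediate results of that computation do not show in any spin. For $\bd\in\{0,\dots,m-1\}^k$, let $\tau(\bd)\triangleq(\mathbf 1[d_l\ge i])_{1\le l\le k,\;1\le i<m}$.

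\begin{lemma}[Gated Zigzag Networks]\label{lem:gadget}
Let $m\ge2$ and $k,W\ge1$. Let signs $\xi_{r,l}(i)\in\{\pm1\}$ and reals $g_r$ be such that
\begin{equation}\label{eq:Z}
Z(\bd)\triangleq\sum_{r=1}^Wg_r\prod_{l=1}^k\xi_{r,l}(d_l)
\end{equation}
is non-zero for all $\bd\in\{0,\dots,m-1\}^k$. There is a ReLU network on $\X=[0,1]$, with $k$ hidden layers of width $m(W+1)$ followed by one hidden neuron, such that:
\begin{enumerate}
\item[(i)] $m^k\le\K<(2W+1)m^k$;
\item[(ii)] for some affine map $\Psi$ and all $\bd$ and $c\in\{0,1\}$, the vector $\Psi(\tau(\bd),c)$ lies in $\{0,1\}^P$, and it is reachable if and only if $c=\mathbf 1[Z(\bd)>0]$.
\end{enumerate}
\end{lemma}

Taking $Z$ to be parity defeats linear cuts. A random $Z$ defeats cuts of higher degree.

\begin{theorem}[Optimality of the Iteration Bounds]\label{thm:lower}
In each case below, the bound holds for every master, every rule for choosing feasibility cuts of the stated type, and every output layer that makes the network robust.
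\begin{enumerate}
\item[(i)] \textbf{Clauses.} For every $P\ge2$, there is a one-hidden-layer ReLU network on the unit disc with $\K=P+1$ and $\Nf\ge P(\K-2)/2$.
\item[(ii)] \textbf{Linear cuts.} For every $k\ge1$, there is a ReLU network of width four on $[0,1]$ with $\K\ge2^k$ and $\Nf>\K/3$. There is also a network on $[-1,1]^k$, with a Heaviside first layer followed by ReLU layers, such that $\Nf\ge\K=2^k$.
\item[(iii)] \textbf{Degree $D$ with $h$ slack spins.} For all $D,k\ge1$, $m\ge2$ and $h\ge0$, there is a ReLU network on $[0,1]$ with $k+1$ hidden layers such that
\[
\K\ge m^k,\qquad P=\OO\big((km+h+1)^{2D+4}\big),\qquad \Nf\ge\K/P^{3/2}.
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:lower}. Helly cuts are clauses, so part~(i) matches Theorem~\ref{thm:helly}(i). Part~(ii) shows that~\eqref{eq:main} can hold with equality.

In part~(iii), fix $D$ and take $h=km$. This slack budget is at least a constant times a positive power of $P$, far more than repair cuts need. With $m=2$ and $k\to\infty$ we get $\Nf\ge\K/(\log\K)^{\OO(D)}$. With $k$ fixed and $m\to\infty$ we get $\Nf=\Omega(\K^{1-(3D+6)/k})$ at constant depth.

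\begin{remark}[Scope of the Lower Bounds]
Theorem~\ref{thm:lower} concerns the standard loop, which is the setting of~\eqref{eq:old}. It does not cover verifiers that discard reachable patterns through bounds on the logits, or formulations whose cuts share auxiliary variables. The clauses of Algorithm~\ref{alg:repair} escape part~(i) because each removes a checked reachable pattern, and so is not a feasibility cut.
\end{remark}

\section{Conclusion}

A Benders verifier needs at most one infeasible iteration per reachable activation pattern, whatever the input dimension, depth, encoding and master. Repair cuts achieve this with small integer coefficients and $\OO(P)$ linear programs each. The bound is exactly optimal for linear feasibility cuts, and optimal up to a polylogarithmic factor for penalties of any fixed degree. Minimal Helly cuts lose a factor of order $P$ in the worst case, and no more. These are worst-case guarantees; we have not measured the behavior of repair cuts on physical hardware.

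\appendix

\section{Related Work}\label{app:related}

\subsection{Decomposition and Conflict Learning}
Benders cuts built from minimal infeasible subsystems were developed by Codato and Fischetti~\cite{codato}. Franco et al.~\cite{franco22,franco23} applied Benders decomposition to verification on quantum hardware. The closest work is that of Li et al.~\cite{li}, from which we take the loop, the parameter $\K$, contextual Helly cuts, and the idea of charging failures to reachable objects. Classical verifiers also learn conflicts over activation literals~\cite{ehlers,elsaleh,davis}.

In SMT terms, our repair map is exhaustive theory propagation~\cite{nieuwenhuis} along a fixed order, and the cut in Algorithm~\ref{alg:repair} is a blocking clause on decision literals~\cite{yu}. Such a clause removes a reachable pattern. The repair cut~\eqref{eq:repair} removes the same infeasible strings while remaining valid for all of $\A$.

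\subsection{Region Enumeration and Hyperplane Arrangements}
Cells of arrangements and regions of networks can be enumerated by extending feasible prefixes~\cite{rada,bak}. The complement of a set of cube vertices has a similar prefix decomposition~\cite{angulo}. We do not claim a faster sequential enumeration, and hardness results indicate that the dependence of enumeration on the input dimension is essentially unavoidable~\cite{froese}. The region counts behind Corollary~\ref{cor:fixed} are standard~\cite{montufar,serra}.

Lemma~\ref{lem:conflicts} uses the reverse Sauer inequality~\cite{bollobas}, whose relation to cell counts is discussed in~\cite{moran}. Related counts of minimal infeasible subsystems and signed circuits appear in~\cite{kelmans,knauer}. Theorem~\ref{thm:helly}(ii) combines the zone theorem~\cite{zone} with backwards analysis~\cite{seidel}.

\subsection{Describing Binary Sets by Inequalities}
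The parity argument in Theorem~\ref{thm:lower}(ii) is Jeroslow's~\cite{jeroslow}; see~\cite{kaibel,averkov} for the later theory of relaxation complexity. Zigzag networks come from~\cite{montufar,telgarsky}, and the count of threshold functions follows Chow~\cite{chow}. Lemma~\ref{lem:gadget} supplies the step these tools do not: it places a hard set inside the activation patterns of a network while keeping $\K$ close to the size of that set.

\section{Proofs of the Upper Bounds}

\subsection{Cost of a Repair}\label{app:cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Process the neurons in order. Suppose the codewords chosen so far form a live prefix $p$. Then $R_p$ is a non-empty bounded set defined by weak and strict linear inequalities, and its closure is obtained by making them all weak. The next pre-activation $z$ is affine, so $z(R_p)$ is an interval.

Two linear programs over the closure find the endpoints of this interval. For each endpoint, one more program decides whether it is attained: fix $z$ at that value, maximize a common slack $\eta\le1$ in the strict inequalities, and test whether $\eta>0$.

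We now know which pieces meet $z(R_p)$. An extension of $p$ within this neuron's block is live exactly when it begins the codeword of such a piece. This determines the repaired bits and the free positions of the block. There are at most $P$ neurons.
\end{proof}

\subsection{Fixed Input Dimension}\label{app:fixed}

\begin{lemma}[Reduction to General Position]\label{lem:generic}
For affine functions $z_1,\dots,z_q$ on $\R^d$, there is an arrangement of $q$ oriented hyperplanes in general position in which every vector $(\mathbf 1[z_j(\bx)\ge0])_{j\le q}$ is the sign vector of an open cell. In particular, there are at most $\Phi_d(q)$ such vectors.
\end{lemma}

\begin{proof}
Choose a witness point for each of the finitely many vectors. Adding a small positive constant to each $z_j$ makes it positive at the witnesses where it was non-negative, and keeps it negative at the others. These strict signs survive a small generic perturbation of the coefficients. An arrangement in general position has $\Phi_d(q)$ cells.
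\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Given $p\in\mathcal P_{l-1}$, the pieces selected in layer $l$ are determined by $q_l$ comparisons of an affine function with a breakpoint. Lemma~\ref{lem:generic} gives
\begin{equation}\label{eq:prefix}
|\mathcal P_l|\le\Phi_{n_0}(q_l)\,|\mathcal P_{l-1}|,
\end{equation}
so $\K\le\prod_l\Phi_{n_0}(q_l)$. If the first layer is piecewise constant, its spins determine its outputs and hence all later spins, so $\K=|\mathcal P_1|$. The upper bounds now follow from Theorem~\ref{thm:main}.

For fixed $L$ and $n_0$, there are ReLU networks with $L$ hidden layers of width $n$ and $\Omega(n^{Ln_0})$ linear regions~\cite{montufar}. Take a box that meets every region, and choose the output bias so that the network is robust. Both verifiers then check every reachable pattern, so $T\ge\K=\Omega(P^{Ln_0})$.
\end{proof}

\subsection{Contextual Helly Cuts}\label{app:helly}

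\begin{proof}[Proof of Lemma~\ref{lem:conflicts}]
Call $I\subseteq\{1,\dots,q\}$ \emph{concurrent} if the functions $z_j$, $j\in I$, have a common zero in $R$.

\emph{There are at most $|\mathcal B|$ concurrent sets.} If $I$ is concurrent, then $\mathcal B$ contains a subcube whose set of free coordinates is $I$. Any $\mathcal B\subseteq\{0,1\}^q$ has at most $|\mathcal B|$ sets $I$ with this property~\cite{bollobas}. To see this, split $\mathcal B$ by its last coordinate into $\mathcal B_0,\mathcal B_1\subseteq\{0,1\}^{q-1}$. By induction, at most $|\mathcal B_0\cup\mathcal B_1|$ such sets avoid $q$, and at most $|\mathcal B_0\cap\mathcal B_1|$ contain $q$. The two numbers sum to $|\mathcal B|$.

\emph{Deleting one index from a minimal conflict leaves a concurrent set.} Let a minimal conflict have index set $S$, which is non-empty. After changing signs, its literals are $z_j\ge0$ for $j\in S$. By minimality, for each $j\in S$ there is $\bx_j\in R$ satisfying all of them except the $j$-th. Fix $i\in S$, and let $\bx_i^*$ maximize $z_i$ over the compact set
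\[
Y_i=\big\{\bx\in\operatorname{conv}\{\bx_j:j\in S\}\;:\;z_j(\bx)\ge0\text{ for all }j\in S\setminus\{i\}\big\},
\]
which contains $\bx_i$. Since the literals conflict, $z_i(\bx_i^*)<0$. Suppose $z_j(\bx_i^*)>0$ for some $j\in S\setminus\{i\}$. A small step toward $\bx_j$ stays in $Y_i$, and it increases $z_i$ because $z_i(\bx_j)\ge0$. This is a contradiction, so $z_j(\bx_i^*)=0$ for all $j\in S\setminus\{i\}$.

\emph{The index set determines the conflict.} Any other choice of signs on $S$ reverses some literal $i$, and is then satisfied by $\bx_i^*$.

A minimal conflict is therefore determined by $\max S$ and the concurrent set $S\setminus\{\max S\}$. There are at most $q|\mathcal B|$ such pairs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:helly}(i)]
No pair of a context and a conflict is produced twice, because its cut stays in the pool. For $p\in\mathcal P_{l-1}$, let $\mathcal B_p$ be the set of its live extensions through layer $l$. By Lemma~\ref{lem:conflicts}, context $p$ accounts for at most $n_l|\mathcal B_p|$ failures. Finally, $\sum_p|\mathcal B_p|=|\mathcal P_l|\le\K$ and $\sum_ln_l=P$.
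\end{proof}

For part~(ii) we use the zone theorem~\cite{zone}: in an arrangement of $j$ hyperplanes in $\R^d$, the cells that meet a further hyperplane have $\OO_d(j^{d-1})$ faces in total.

\begin{proof}[Proof of Theorem~\ref{thm:helly}(ii)]
Fix $p\in\mathcal P_{l-1}$ and put $q=n_l$. Number the neurons of layer $l$ so that the filter scans $q,q-1,\dots,1$. Call a partial sign vector \emph{realized} if some point of $R_p$ satisfies it. For $j<i$, let $X_{j,i}$ be the number of sign vectors $s$ on positions $1,\dots,j-1$ such that both extensions of $s$ by position $j$ are realized, and both extensions of $s$ by position $i$ are realized.

\emph{Charging the failures.} At most $q$ conflicts consist of one literal. Consider any other failure in context $p$. Let $w_1,\dots,w_q$ be its spins in layer $l$, let $j<i$ be the two largest indices in its conflict, and put $s=(w_1,\dots,w_{j-1})$.

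The filter kept $i$, so $(w_1,\dots,w_{i-1})$ is realized, and hence so is $(s,w_j)$. It kept $j$, so $(s,w_i)$ is realized. The vector $(s,w_j,w_i)$ contains the conflict and is not realized. Thus a point realizing $(s,w_j)$ has sign $1-w_i$ at position $i$, and a point realizing $(s,w_i)$ has sign $1-w_j$ at position $j$. So $s$ is counted by $X_{j,i}$.

The new cut excludes all later candidates in context $p$ that contain $(s,w_j,w_i)$. Hence context $p$ accounts for at most
\[
q+4\sum_{j<i}X_{j,i}
\]
failures. This quantity does not depend on the master.

\emph{Averaging over the order.} On the affine hull of $R_p$, the $q$ pre-activations factor through an affine map to $\R^d$. Lemma~\ref{lem:generic}, applied before the order is drawn, gives hyperplanes in general position in $\R^d$, one per neuron. Every realized partial sign vector is then a cell of the corresponding subarrangement.

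Condition on the set $J$ of hyperplanes in positions $1,\dots,j$ and on the hyperplane $G$ in position $i$. Consider the pairs $(H,C)$ in which $H\in J$ and $C$ is a cell of $J\setminus\{H\}$ crossed by both $H$ and $G$. The set $C\cap H$ is a facet of the arrangement $J$, and it determines the pair. Since $G\ne H$, at least one of the two cells bordering this facet meets $G$. By the zone theorem there are $\OO_d(j^{d-1})$ such pairs.

The hyperplane in position $j$ is uniform in $J$, so $\mathbb E X_{j,i}=\OO_d(j^{d-2})$. As $d\ge2$, the sum over $j<i\le q$ is $\OO_d(q^d)$. Summing over contexts gives the first claim. The second follows from~\eqref{eq:prefix}, $d\le n_0$ and $T\le\K+\Nf$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Gated Zigzag Networks}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Write $u_+=\max\{u,0\}$ and $M_r=2m^k+r$. For the input $x\in[0,1]$, set $x_1=x$ and $y_{1,r}=1$. For $1\le i<m$ and $1\le r\le W$, layer $l\le k$ has ReLUs with the following pre-activations:
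\[
\text{\emph{selectors} }\;u_{l,i}=mx_l-i,\qquad
\text{\emph{gates} }\;M_ru_{l,i}+y_{l,r},\qquad
\text{\emph{carriers} }\;x_l+2\text{ and }y_{l,r}+2.
\]
This makes $m(W+1)$ neurons. We show below that $x_l\in[0,1]$ and $|y_{l,r}|\le1$, so the carriers are strictly active. The following are then affine functions of the outputs of layer $l$:
\begin{align}
x_{l+1}&=mx_l+2\sum_{i=1}^{m-1}(-1)^i(u_{l,i})_+,\nonumber\\
\Gamma_{l,i,r}&=(M_ru_{l,i}+y_{l,r})_+-M_r(u_{l,i})_+,\nonumber\\
y_{l+1,r}&=\xi_{r,l}(0)\,y_{l,r}+\sum_{i=1}^{m-1}\big(\xi_{r,l}(i)-\xi_{r,l}(i-1)\big)\Gamma_{l,i,r}.\label{eq:update}
\end{align}
The last hidden neuron has pre-activation $\sum_rg_ry_{k+1,r}$. The value $\Gamma_{l,i,r}$ always lies between $0$ and $y_{l,r}$. If the gate and its selector have the same spin $b$, then $\Gamma_{l,i,r}=b\,y_{l,r}$.

\emph{Transition intervals.} The map $x_l\mapsto x_{l+1}$ sends each interval $[i/m,(i+1)/m]$ affinely onto $[0,1]$. Hence $x\mapsto x_l$ sends each interval between consecutive multiples of $m^{1-l}$ affinely onto $[0,1]$. On such an interval, $u_{l,i}$ has slope $\pm m^l$ and exactly one zero. The zeros of all selectors together are the points $j/m^k$ with $0<j<m^k$, and each of these is a zero of exactly one selector.

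Say that this selector \emph{owns} the closed interval of radius $m^{-k}/4$ around that point. These $m^k-1$ \emph{transition intervals} are disjoint. On an interval it owns, $|u_{l,i}|\le1/4$. Outside the intervals it owns, $|u_{l,i}|\ge m^{l-k}/4\ge1/(2m^k)$, and so $|M_ru_{l,i}|>1$.

\emph{The values $y_{l,r}$ stay bounded.} Fix $x$ and assume $|y_{l,r}|\le1$. A gate has the same strict sign as its selector unless that selector owns an interval containing $x$. At most one selector does so. If none in layer $l$ does, then~\eqref{eq:update} telescopes to $\xi_{r,l}(d_l)y_{l,r}$, where $d_l$ is the number of active selectors. If selector $i$ does, the selectors before it are active and those after it are inactive. Then~\eqref{eq:update} is a convex combination of $\xi_{r,l}(i-1)y_{l,r}$ and $\xi_{r,l}(i)y_{l,r}$. In both cases $|y_{l+1,r}|\le1$.

\emph{Regular strings.} Let $\Psi(\tau,c)$ give the selectors the spins $\tau$, each gate the spin of its selector, each carrier the spin $1$, and the last neuron the spin $c$. This map is affine. Call the strings $\Psi(\tau(\bd),c)$ \emph{regular}.

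If an input is consistent with such a string, then~\eqref{eq:update} telescopes in every layer. The last pre-activation is then $Z(\bd)\ne0$, which forces $c=\mathbf 1[Z(\bd)>0]$. Conversely, the $m^k$ inputs $(j+\frac12)/m^k$ avoid all transition intervals. They realize every digit sequence $\bd$, because each branch of the zigzag is onto. This proves~(ii), and shows that exactly $m^k$ regular strings are reachable.

\emph{Other strings.} These arise only on transition intervals. On an interval owned by $u_{l,i}$, every other selector has a constant strict sign, shared by its gates. Each $y_{l,r}$ is a constant in $\{\pm1\}$ there. The selector $u_{l,i}$ and its $W$ gates compare $u_{l,i}$ with the $W+1$ distinct numbers $0$ and $-y_{l,r}/M_r$.

Under either convention, the first $k$ layers therefore show at most $W+2$ patterns on this interval. The two extreme ones are prefixes of regular strings, and each of the other $W$ has at most two completions. Hence $\K\le m^k+2W(m^k-1)<(2W+1)m^k$.
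\end{proof}

\subsection{Clauses and Linear Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Choose $\theta$ with $\cos(\pi/P)<\theta<1$, and let
\[
z_j(\bx)=x_1\cos(2\pi j/P)+x_2\sin(2\pi j/P)-\theta,\qquad j=1,\dots,P.
\]
The caps $\{z_j\ge0\}$ of the unit disc are non-empty and pairwise disjoint, so $\A=\{\mathbf 0,\mathbf e_1,\dots,\mathbf e_P\}$. A clause excludes a subcube. A subcube that contains $\mathbf e_i+\mathbf e_j$ but neither $\mathbf e_i$ nor $\mathbf e_j$ must fix $w_i=w_j=1$, so it contains no other string of weight two. Thus $\binom P2=P(\K-2)/2$ clauses are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Apply Lemma~\ref{lem:gadget} with $m=2$, $W=1$, $g_1=1$ and $\xi_{1,l}(i)=(-1)^i$. The network has width four and $2^k\le\K<3\cdot2^k$. For $\mathbf v\in\{0,1\}^{k+1}$, the string $\Psi(\mathbf v)$ is reachable exactly when $\mathbf v$ has odd weight.

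Let $\mathbf v\ne\mathbf v'$ have even weight. Exchanging a coordinate in which they differ gives two odd vectors with the same sum. Since $\Psi$ is affine, a linear feasibility cut cannot be violated by both $\Psi(\mathbf v)$ and $\Psi(\mathbf v')$. Hence at least $2^k>\K/3$ cuts are needed.

For the second network, let the first layer output the Heaviside values $b_1,\dots,b_k\in\{0,1\}$ of the input coordinates. Set $y_1=1$. For $1\le l\le k$, layer $l+1$ has ReLUs with pre-activations $b_1+1,\dots,b_k+1$, $y_l+2$ and $y_l+4b_l-2$. Define
\[
y_{l+1}=y_l+4b_l-2(y_l+4b_l-2)_+=(-1)^{b_l}y_l.
\]
The last ReLU in this list has spin $b_l$, and the others are strictly active. Add a final ReLU with pre-activation $y_{k+1}$, and call its spin $c$. The reachable patterns are the images of the odd vectors $(\mathbf b,c)$ under an injective affine map. Thus $\K=2^k$, and the same argument requires $2^k$ cuts.
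\end{proof}

\subsection{Cuts of Higher Degree}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Set
\[
\nu=km+h,\qquad \beta=(\nu+1)^{D+1},\qquad t=5\beta,\qquad W=\lceil16t^2k\ln m\rceil.
\]
We choose $Z$ in~\eqref{eq:Z} so that every feasibility cut excludes fewer than $t$ regular strings.

\emph{Counting cuts.} A set $B=\{\mathbf v\in\{0,1\}^\nu:f(\mathbf v)\le0\}$ with $\deg f\le D$ is determined by the sums over $B$ of the multilinear monomials of degree at most $D$. Indeed, if $B'$ has the same sums, then $|B'|=|B|$ and $\sum_{B'\setminus B}f=\sum_{B\setminus B'}f\le0$, which forces $B'=B$. There are at most $(\nu+1)^D$ such sums, each with at most $2^{\nu+1}$ values. So there are at most $2^\beta$ such sets.

For a cut, let $E$ be the set of pairs $(\bd,c)$ such that it excludes $\Psi(\tau(\bd),c)$. Substituting the affine map $\Psi$ into the cut leaves a polynomial of degree at most $D$ in $k(m-1)+1+h\le\nu$ binary variables. The set on which this polynomial is non-positive determines $E$. Hence $E$ belongs to a family $\mathcal E$ of at most $2^\beta$ sets, and $\mathcal E$ does not depend on $\xi$ or $g$.

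\emph{Choosing the signs.} Draw all $\xi_{r,l}(i)$ independently and uniformly, and put $\chi_r(\bd)=\prod_l\xi_{r,l}(d_l)$. For $\bd\ne\bd'$, the $W$ products $\chi_r(\bd)\chi_r(\bd')$ are independent uniform signs. By Hoeffding's inequality, the bound
\begin{equation}\label{eq:orth}
\Big|\frac1W\sum_{r=1}^W\chi_r(\bd)\chi_r(\bd')\Big|\le\frac1{2t}
\end{equation}
fails with probability at most $2e^{-W/(8t^2)}\le2m^{-2k}$. There are fewer than $m^{2k}/2$ unordered pairs, so we can fix signs that satisfy~\eqref{eq:orth} for all of them.

\emph{Choosing the weights.} Draw the $g_r$ independently from the centered Gaussian distribution of variance $1/W$. Almost surely $Z$ has no zero. At any $t$ distinct points, the values of $Z$ form a centered Gaussian vector. Its covariance matrix has unit diagonal and, by~\eqref{eq:orth}, eigenvalues in $[\frac12,\frac32]$. Its density is therefore at most $\pi^{-t/2}e^{-\|\mathbf z\|_2^2/3}$. Integrating, each orthant has probability at most
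\[
\pi^{-t/2}(3\pi)^{t/2}2^{-t}=(\sqrt3/2)^{5\beta}<2^{-\beta}.
\]

Call $E\in\mathcal E$ \emph{admissible} if $c\ne\mathbf 1[Z(\bd)>0]$ for all $(\bd,c)\in E$. By Lemma~\ref{lem:gadget}(ii), the set of every feasibility cut is admissible. A set containing both $(\bd,0)$ and $(\bd,1)$ is never admissible. For any other set with $|E|\ge t$, admissibility prescribes the signs of $Z$ at $t$ distinct points, and so has probability less than $2^{-\beta}$. By a union bound over $\mathcal E$, we can fix $g$ so that $Z$ has no zero and every admissible set has fewer than $t$ elements.

\emph{Conclusion.} All $m^k$ unreachable regular strings must be excluded. By Lemma~\ref{lem:gadget}(i),
\[
\Nf\ge\frac{m^k}{t}\ge\frac{\K}{(2W+1)\,t}.
\]
Here $P=km(W+1)+1\ge2W+1$ and $P\ge t^2$, so $\Nf\ge\K/P^{3/2}$. Finally, $k^2m\ln m\le\nu^2$ gives $P=\OO(\nu^2t^2)=\OO((\nu+1)^{2D+4})$.
\end{proof}

\end{document}
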